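\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\intercal}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}:}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the $\epsilon$-Nash Theorem for Major Minor LQG
Mean-Field Game Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the equilibrium theorem of Firoozi,
Jaimungal and Caines for finite-horizon major minor LQG mean-field games. As in
their theorem, the costs are convex, the initial states are independent and
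centered, the frequencies $\pi^N$ of finitely many types converge to $\pi$, and
the consistency equations (in which we correct four misprints) are assumed
solvable. The proof consists of one completion of squares along the actual
trajectory and one Gronwall estimate. It treats major and minor agents, and
finite and infinite populations, together, and it needs no a priori bound on a
deviating control. A few more lines show that a unilateral deviation gains at
most $O(N^{-1}+|\pi^N-\pi|^2)$, and that this order is attained.
\end{abstract}

\begin{keyword}
completion of squares \sep LQG systems \sep major-minor mean-field games \sep
$\epsilon$-Nash equilibrium
\end{keyword}
\end{frontmatter}

\section{Introduction}

A linear quadratic Gaussian (LQG) control problem can be solved by a variational
argument, by dynamic programming, or by completing a square \cite{YZ}. When the
Riccati equation is given, the last method is the quickest, and it also measures
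the cost of departing from the optimal feedback. This paper uses that
measurement to analyse a game with many agents.

Mean-field game (MFG) theory \cite{HMC,HCM,LL} builds approximate Nash
equilibria for large populations from the infinite population limit. Huang
\cite{Huang10} added a major agent, whose influence survives in the limit. The
extended states, the consistency equations and the first $\epsilon$-Nash theorem
for such systems come from his paper. Nonlinear models are treated in
\cite{NC,CZ}, and the different solution methods are compared in
\cite{Huang20,Firoozi}. Firoozi, Jaimungal and Caines \cite[Theorem 5]{FJC}
state the theorem on a finite horizon, with more general dynamics and costs.
They derive the limiting strategies using G\^ateaux derivatives, stochastic
Fubini and martingale representation, and they refer to \cite{Huang10} for the
finite population analysis.

The usual proof of an $\epsilon$-Nash property has four stages. One proves
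optimality in the limit, couples the finite system to a limiting copy, compares
the two costs for controls in a ball, and excludes the controls outside the ball
by coercivity. The shortest complete proof we know in a major minor LQG setting,
that of Zhang, Zhang and Yao \cite[Lemma 4.1 and Theorem 5.1]{ZZY}, has this
form. It concerns one minor type and a different information structure. For the
restriction to bounded deviations see also \cite{CZ} and
\cite[Remark 4.9]{FMP}. Another route expands the finite population cost around
the candidate and estimates the cross term with an adjoint process, as in
\cite{CS}. For games without a major agent, Huang and Yang \cite{HY} and Liu
\cite{Liu} obtain errors of order $1/N$ by analysing the Riccati equation of the
$N$-agent best response problem. Liu's bound also contains a squared population
discrepancy.

In this work we prove all three assertions of \cite[Theorem 5]{FJC} under its
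hypotheses, recalled as Assumptions \ref{a:init}--\ref{a:cons} below, with the
corrections listed in Remark \ref{r:misprints}. We write a deviation as the
prescribed feedback plus a residual $v$, and show that its cost satisfies
\begin{equation}\label{eq:idea}
\Big|J-V^*-\tfrac12\E\int_0^T v_t^\tp Rv_t\,dt\Big|
\le C\delta_N\Big(1+\E\int_0^T|v_t|^2dt\Big).
\end{equation}
Here $V^*$ does not depend on $v$, $\delta_N\to0$, and $\delta_\infty=0$. The
argument is simpler than the four-stage proof in the following respects.
\begin{itemize}
\item Optimality in the limit is the case $N=\infty$ of \eqref{eq:idea}, so it
needs no separate proof.
\item There is no limiting copy of the finite system. A single process, the
error in the population average, has to be estimated, and only the variance of a
sum of independent variables is needed from probability.
\item There is no ball of controls and no coercivity argument. The square on the
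left of \eqref{eq:idea} absorbs the term in $v$ on the right.
\item Major and minor deviations are covered by the same lines.
\end{itemize}
The same inequality also yields the sharp order of the Nash error
(Theorem \ref{t:rate}).

The tools are not new. Completion of squares is classical, and subtracting the
mean-field equation from the closed-loop dynamics is standard since
\cite{HCM,Huang10}. Evaluating a limiting value function along finite population
trajectories is the idea behind the convergence proofs in \cite{CDLL,CCP}. Our
contribution is the reduction of the theorem to \eqref{eq:idea} and, to our
knowledge, the sharp rate for this model. We verify the strategies of \cite{FJC}
rather than derive them, and we do not address the infinite-horizon extension
sketched there after the theorem.

Section \ref{s:linear} fixes notation and recalls a linear estimate. Section
\ref{s:single} completes the square for one agent subject to a disturbance.
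Section \ref{s:game} describes the game and proves the theorems.

\section{Linear Estimates Overview}\label{s:linear}

We work on $[0,T]$, $T<\infty$, on a filtered probability space
$(\Omega,\mc F,(\mc F_t),P)$ satisfying the usual conditions. Initial states are
$\mc F_0$-measurable, Wiener processes are $(\mc F_t)$-Wiener processes, and all
processes are progressively measurable. We write $|a|_R^2=a^\tp Ra$ and
\[
\|\xi\|=(\E|\xi|^2)^{1/2},\qquad
\|X\|_*=\sup_{t\le T}\|X_t\|,\qquad
\|v\|_2=\Big(\E\int_0^T|v_t|^2dt\Big)^{1/2}.
\]
The set $\mc U$ consists of all $\mb R^m$-valued processes with $\|u\|_2<\infty$.
The constant $C$ may change from line to line. It never depends on the
population size, the agent, or the controls.

If $d\zeta_t=(A(t)\zeta_t+f_t)\,dt+\Sigma\,dW_t$, where $A$ is bounded and
deterministic and $\Sigma$ is constant, then variation of constants and
Minkowski's inequality give
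\begin{equation}\label{eq:lin}
\|\zeta_t\|\le C\Big(1+\|\zeta_0\|+\int_0^t\|f_\tau\|\,d\tau\Big).
\end{equation}
Note also that $\int_0^T\|v_\tau\|\,d\tau\le\sqrt T\,\|v\|_2$.

\section{Single-Agent LQG Problems with a Disturbance}\label{s:single}

\subsection{Dynamics}

Let the state $X$ and the tracking error $y$ satisfy
\begin{equation}\label{eq:single}
\begin{aligned}
dX_t&=(\mb AX_t+\mb Bu_t+\mb M+\mb F\Delta_t)\,dt+\Sigma\,dW_t,\\
y_t&=\mb DX_t-\eta-\hH\Delta_t,
\end{aligned}
\end{equation}
with $\|X_0\|<\infty$ and $u\in\mc U$. The coefficients are deterministic:
$\mb A(t)$ is continuous, $\mb M(t)$ is integrable, $\eta(t)$ is bounded and
measurable, and the others are constant. The disturbance $\Delta$ is any process
with $\|\Delta\|_*<\infty$. In particular it may depend on the control.

\subsection{Cost Functional}

For symmetric matrices $Q$, $\hQ$ and $R>0$, set
\begin{equation}\label{eq:cost}
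J=\E\Big[\int_0^T\ell(y_t,u_t)\,dt+\tfrac12|y_T|^2_{\hQ}\Big],\qquad
\ell(y,u)=\tfrac12|y|_Q^2+y^\tp Su+\tfrac12|u|_R^2 .
\end{equation}

\subsection{Completion of Squares}

Suppose that a symmetric matrix function $\Pi$ and a vector function $s$ solve,
on $[0,T]$,
\begin{equation}\label{eq:ric}
\begin{aligned}
-\dot\Pi&=\Pi\mb A+\mb A^\tp\Pi+\mb D^\tp Q\mb D-L^\tp RL,
 &\Pi(T)&=\mb D^\tp\hQ\mb D,\\
-\dot s&=\mb A^\tp s+\Pi\mb M-\mb D^\tp Q\eta-L^\tp Rl,
 &s(T)&=-\mb D^\tp\hQ\eta(T),\\
L&:=R^{-1}(\mb B^\tp\Pi+S^\tp\mb D),
 &l&:=R^{-1}(\mb B^\tp s-S^\tp\eta).
\end{aligned}
\end{equation}

\begin{lemma}[Disturbed Completion of Squares]\label{l:square}
Let $v=u+LX+l$. There is a number $V^*$, independent of $u$ and $\Delta$, such
that
\[
\Big|J-V^*-\tfrac12\E\int_0^T|v_t|_R^2\,dt\Big|
\le C\|\Delta\|_*\big(1+\|X\|_*+\|\Delta\|_*+\|v\|_2\big).
\]
\end{lemma}

\begin{proof}
Put $V(t,X)=\frac12X^\tp\Pi X+s^\tp X$ and
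$r=s^\tp\mb M+\frac12|\eta|_Q^2-\frac12|l|_R^2$. For all $X,u$ and almost every
$t$,
\begin{multline*}
\partial_tV+(\Pi X+s)^\tp(\mb AX+\mb Bu+\mb M)+\ell(\mb DX-\eta,u)\\
=\tfrac12|u+LX+l|_R^2+r.
\end{multline*}
Indeed, the terms containing $u$ agree by the definitions of $L$ and $l$. The
remaining terms of degree two and one in $X$ agree by the equations for $\Pi$
and $s$, and the constant terms agree by the definition of $r$. Moreover
$V(T,X)=\frac12|\mb DX-\eta(T)|_{\hQ}^2-\frac12|\eta(T)|_{\hQ}^2$.

Apply It\^o's formula to $V(t,X_t)$. The stochastic integral has mean zero,
because $\|X\|_*<\infty$ by \eqref{eq:lin}. With $\bar y=y+\hH\Delta$ we obtain
$J=V^*+\frac12\E\int_0^T|v_t|_R^2\,dt+\mc E$, where
\begin{align*}
V^*&=\E V(0,X_0)+\tfrac12|\eta(T)|^2_{\hQ}
 +\int_0^T\big(r+\tfrac12\operatorname{tr}(\Sigma^\tp\Pi\Sigma)\big)dt,\\
\mc E&=\E\int_0^T\big[(\Pi X+s)^\tp\mb F\Delta+\ell(y,u)-\ell(\bar y,u)\big]dt
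 +\tfrac12\E\big[|y_T|_{\hQ}^2-|\bar y_T|_{\hQ}^2\big].
\end{align*}
Since $y-\bar y=-\hH\Delta$ and $u=v-LX-l$, the integrand in $\mc E$ is the inner
product of $\Delta$ with an affine function of $(X,\Delta,v)$ having bounded
coefficients. The terminal term has the same form, without $v$. The
Cauchy--Schwarz inequality gives the bound.
\end{proof}

\section{Major Minor LQG Mean-Field Game Systems}\label{s:game}

\subsection{Dynamics}

Agent $0$ is the major agent, and we set $k(0)=0$. Each minor agent $j\ge1$ has
a type $k=k(j)\in\{1,\dots,K\}$. The states take values in $\mb R^n$ and satisfy
\begin{equation}\label{eq:dyn}
\begin{aligned}
dx^0_t&=(A_0x^0_t+F_0z_t+B_0u^0_t+b_0)\,dt+\sigma_0\,dw^0_t,\\
dx^j_t&=(A_kx^j_t+F_kz_t+G_kx^0_t+B_ku^j_t+b_k)\,dt+\sigma_k\,dw^j_t .
\end{aligned}
\end{equation}
The $w^j$ are independent standard Wiener processes, the matrices are constant,
and the $b_k(t)$ are deterministic and integrable. Write
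$x^{(N)}=\frac1N\sum_{j=1}^Nx^j$.

In the game with $N<\infty$ minor agents, $z=x^{(N)}$. In the game with
$N=\infty$, the process $z$ is part of the solution, and we require that
$\|z\|_*<\infty$ and $z_t=\lim_{M\to\infty}x_t^{(M)}$ in $L^2(\Omega)$ for each
$t$. As in \cite{FJC}, no evolution equation is imposed on this limit.

\begin{assumption}\label{a:init}
The initial states are mutually independent and independent of the Wiener
processes, with $\E x_0^j=0$ and $\sup_j\|x_0^j\|<\infty$.
\end{assumption}

\subsubsection{Agent Types}

Let $\pi^N_k$ be the fraction of the first $N$ minor agents that have type $k$.

\begin{assumption}\label{a:types}
The vectors $\pi^N$ converge to a limit $\pi$.
\end{assumption}

We regard the types as fixed. Random types, independent of the initial states
and noises, are covered by conditioning, since no constant below depends on
their realization. With $|\pi^N-\pi|=\sum_k|\pi_k^N-\pi_k|$, define
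\[
\delta_N=N^{-1/2}+|\pi^N-\pi|\le3,\qquad \delta_\infty=0 .
\]

\subsubsection{Control $\sigma$-Fields}

A deviating agent may use any process in $\mc U$, and so has full information.
This includes the controls generated by all the admissible linear feedback laws
of \cite{FJC}, centralized or not. The other agents keep their feedback laws.

\subsection{Cost Functionals}

The tracking errors are
\[
y^0=x^0-\hH_0z-\eta_0,\qquad y^j=x^j-H_kx^0-\hH_kz-\eta_k,
\]
where the $\eta_k(t)$ are deterministic, bounded and measurable. The cost
$J_j^N$ of agent $j$, for $N\le\infty$, is \eqref{eq:cost} with $y=y^j$, $u=u^j$
and weights $Q_k,S_k,R_k,\hQ_k$, where $k=k(j)$. In \cite{FJC} the $\eta_k$ are
constant, and our $S_k$ and $\hH_0$ are called $N_k$ and $H_0$.

\begin{assumption}\label{a:convex}
For $k=0,\dots,K$, the matrices $Q_k,\hQ_k,R_k$ are symmetric, with $R_k>0$,
$\hQ_k\ge0$ and $Q_k-S_kR_k^{-1}S_k^\tp\ge0$.
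\end{assumption}

\subsection{Consistency Equations}

Every agent computes $\bar x=(\bar x^1,\dots,\bar x^K)\in\mb R^{nK}$ from the
observed path of the major agent by solving
\begin{equation}\label{eq:xbar}
d\bar x_t=(\bar A\bar x_t+\bar Gx^0_t+\bar m)\,dt,\qquad \bar x_0=0,
\end{equation}
whose coefficients are specified below. Define the column vectors
\[
X^0=(x^0,\bar x),\qquad X^j=(x^j,x^0,\bar x),\qquad
\bar z=\sum_{k=1}^K\pi_k\bar x^k .
\]
For a matrix $F$ let $F^\pi=[\pi_1F,\dots,\pi_KF]$, so that
$F^\pi\bar x=F\bar z$. For the major agent set
\begin{gather*}
\mb A_0=\begin{bmatrix}A_0&F_0^\pi\\ \bar G&\bar A\end{bmatrix},\quad
\mb B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\mb M_0=\begin{bmatrix}b_0\\ \bar m\end{bmatrix},\\
\mb F_0=\begin{bmatrix}F_0\\0\end{bmatrix},\quad
\mb D_0=[I,\,-\hH_0^\pi],
\end{gather*}
and for $k\ge1$ set
\begin{gather*}
\mb A_k=\begin{bmatrix}A_k&[G_k\ \ F_k^\pi]\\0&\mb A_0-\mb B_0L_0\end{bmatrix},\quad
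\mb B_k=\begin{bmatrix}B_k\\0\end{bmatrix},\quad
\mb M_k=\begin{bmatrix}b_k\\ \mb M_0-\mb B_0l_0\end{bmatrix},\\
\mb F_k=\begin{bmatrix}F_k\\ \mb F_0\end{bmatrix},\quad
\mb D_k=[I,\,-H_k,\,-\hH_k^\pi].
\end{gather*}
The \emph{consistency equations} consist of \eqref{eq:ric}, with the subscript
$k$ on every symbol, for $k=0,\dots,K$, together with
\begin{equation}\label{eq:cons}
\begin{gathered}
\bar A_k=(A_k-B_kL_{k,1})\mathbf e_k+F_k^\pi-B_kL_{k,3},\\
\bar G_k=G_k-B_kL_{k,2},\qquad \bar m_k=b_k-B_kl_k
\end{gathered}
\end{equation}
for $k=1,\dots,K$. Here $\bar A_k,\bar G_k,\bar m_k$ are the $k$th block rows of
$\bar A,\bar G,\bar m$, the matrix $\mathbf e_k$ is defined by
$\mathbf e_k\bar x=\bar x^k$, and $L_k=[L_{k,1},L_{k,2},L_{k,3}]$ is split
according to the three blocks of $X^j$.

\begin{assumption}\label{a:cons}
The consistency equations have a solution on $[0,T]$.
\end{assumption}

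Fix a solution. The mean-field control laws are
\begin{equation}\label{eq:laws}
u^{j,*}_t=-L_{k(j)}(t)X^j_t-l_{k(j)}(t),\qquad j\ge0 .
\end{equation}

\begin{remark}[Relation to the Printed Equations]\label{r:misprints}
Put $\mb N_k=\mb D_k^\tp S_k$, $\bar n_k=S_k^\tp\eta_k$ and
$\bar\eta_k=\mb D_k^\tp Q_k\eta_k$. Then the equations and laws above are
(110)--(111), (75) and (92) in the arXiv version of \cite{FJC}, with four
corrections:
\begin{enumerate}
\item[(a)] $\mb N_0$ is transposed in $\mb A_k$, as the dimensions require;
\item[(b)] the term $\mb B_0R_0^{-1}\bar n_0$ of the major agent's closed-loop
drift is restored in $\mb M_k$;
\item[(c)] $\hH_k^\pi$ has a minus sign in $\bar\eta_k$;
\item[(d)] $s_k(T)$ includes the terminal offset. The printed value $s_k(T)=0$
corresponds to $\eta_k(T)=0$, a case that we also cover.
\end{enumerate}
Without correction the statement is false. For example, take an uncoupled scalar
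major agent with $dx^0=u^0dt$, $x^0_0=0$, $T=1$ and cost
$\frac12(x^0_1-1)^2+\frac12\int_0^1(u^0)^2dt$. The printed terminal value gives
$u^0\equiv0$ and cost $\frac12$, whereas $u^0\equiv\frac12$ costs $\frac14$.

The corrections do not strengthen the hypothesis. Items (b)--(d) change only the
inhomogeneous terms of the linear terminal value problem for $(s_0,\dots,s_K)$,
which is always solvable once the $\Pi_k$ are known. The $\Pi_k$ of \cite{FJC}
are symmetric, because $\Pi_k^\tp$ solves the same Riccati equation. Hence
Assumption 10 of \cite{FJC} implies Assumption \ref{a:cons}.
\end{remark}

\subsection{Solutions to Major Minor LQG MFG Problems}

We write $u^{-i,*}$ for the laws \eqref{eq:laws} of all agents other than $i$.

\begin{theorem}[$\epsilon$-Nash Equilibrium]\label{t:main}
Under Assumptions \ref{a:init}--\ref{a:cons}, the laws \eqref{eq:laws} have the
following properties.
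\begin{enumerate}
\item[(i)] They form a Nash equilibrium of the infinite population game. Under
these laws, and under any unilateral deviation from them, the infinite system
has a unique solution, in which $z=\bar z$. For every $i$,
\[
J_i^\infty(u^{i,*},u^{-i,*})=\inf_{u^i\in\mc U}J_i^\infty(u^i,u^{-i,*}).
\]
\item[(ii)] All agent systems are second order stable: under these laws,
$\|X^j\|_*+\|u^{j,*}\|_*\le C$ for every agent $j$ and every $N\le\infty$.
\item[(iii)] For each $\epsilon>0$ there is $N(\epsilon)$ such that, for all
finite $N\ge N(\epsilon)$ and all $0\le i\le N$,
\[
J_i^N(u^{i,*},u^{-i,*})-\epsilon\le\inf_{u^i\in\mc U}J_i^N(u^i,u^{-i,*})
\le J_i^N(u^{i,*},u^{-i,*}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an agent $i$, major or minor, and let all the others follow \eqref{eq:laws}.
Write
\[
u^i=-L_{k(i)}X^i-l_{k(i)}+v,\qquad \Delta=z-\bar z,
\]
and put $v^i=v$ and $v^j=0$ for $j\ne i$. Whether $u^i$ or $v$ is taken as the
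input, the finite system is a linear SDE, and so is the equation for each $X^j$
when $z$ is given. By \eqref{eq:lin}, therefore, $u^i\in\mc U$ if and only if
$v\in\mc U$. We denote the cost of agent $i$ by $J(v)$, so that $J(0)$ is the cost
without deviation. We first estimate $\Delta$ and then apply Lemma
\ref{l:square}.

\step{Step 1 (the population average)}
For the moment, let $z$ in \eqref{eq:dyn} be any process with $\|z\|_*<\infty$,
and put $a(t)=\int_0^t\|\Delta_\tau\|\,d\tau$. After the substitution
$z=\bar z+\Delta$, each $X^j$ solves a linear SDE with inputs $\Delta$, $v^0$ and
$v^j$. Thus \eqref{eq:lin} gives
\begin{equation}\label{eq:X}
\|X^j_t\|\le C\big(1+\|v\|_2+a(t)\big).
\end{equation}
By \eqref{eq:cons}, the $k$th block of \eqref{eq:xbar} is the closed-loop equation
of a type $k$ agent, with the noise removed and $\bar z$ in place of $z$.
Subtracting it from the equation of a minor agent $j$ of type $k$ leaves
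\[
d(x^j-\bar x^k)=\big[(A_k-B_kL_{k,1})(x^j-\bar x^k)+F_k\Delta+B_kv^j\big]dt
+\sigma_k\,dw^j .
\]
If $\Gamma_k$ is the transition matrix of $A_k-B_kL_{k,1}$, then
\begin{equation}\label{eq:voc}
x^j_t-\bar x^k_t=\xi^j_t
+\int_0^t\Gamma_k(t,\tau)\big(F_k\Delta_\tau+B_kv^j_\tau\big)\,d\tau,
\end{equation}
where $\xi^j_t=\Gamma_k(t,0)x^j_0+\int_0^t\Gamma_k(t,\tau)\sigma_k\,dw^j_\tau$.
The $\xi_t^j$ are independent and centered, with bounded variances, so the
average of $M$ of them has norm at most $CM^{-1/2}$. Now
\[
x^{(M)}-\bar z=\frac1M\sum_{j=1}^M\big(x^j-\bar x^{k(j)}\big)
+\sum_{k=1}^K(\pi^M_k-\pi_k)\bar x^k .
\]
Use \eqref{eq:voc} in the first sum, recalling that at most one $v^j$ is nonzero,
and use \eqref{eq:X} in the second. For every finite $M\le N$ this gives
\begin{equation}\label{eq:avg}
\|x^{(M)}_t-\bar z_t\|\le C\delta_M(1+\|v\|_2)+Ca(t).
\end{equation}

In the finite game take $M=N$, and in the infinite game let $M\to\infty$. In both
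cases the left side becomes $\|\Delta_t\|$. Gronwall's lemma, followed by
\eqref{eq:X}, yields
\begin{equation}\label{eq:bounds}
\|\Delta\|_*\le C\delta_N(1+\|v\|_2),\qquad \|X^j\|_*\le C(1+\|v\|_2).
\end{equation}
Taking $v=0$ proves (ii). For $N=\infty$, \eqref{eq:bounds} shows that every
solution has $z=\bar z$. Conversely, setting $z=\bar z$ determines each $X^j$
uniquely through a linear SDE, and \eqref{eq:avg} with $a=0$ shows that
$x^{(M)}_t\to z_t$. So the infinite system has exactly one solution.

\step{Step 2 (the cost)}
The pair $(X^i,y^i)$ satisfies \eqref{eq:single}, with the coefficients of index
$k=k(i)$ and the disturbance $\Delta$. For $i=0$ this is \eqref{eq:dyn} together
with \eqref{eq:xbar}. For $i\ge1$ we also use $u^0=-L_0X^0-l_0$. Lemma
\ref{l:square} and \eqref{eq:bounds} give a constant $C_0>0$, independent of $N$,
$i$ and $v$, such that
\begin{equation}\label{eq:key}
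\Big|J(v)-V^*-\tfrac12\E\int_0^T|v_t|^2_{R_k}dt\Big|
\le C_0\delta_N\big(1+\|v\|_2^2\big).
\end{equation}
For $N=\infty$ the right side vanishes. Hence $J(v)\ge V^*=J(0)$, which proves
(i).

For finite $N$, choose $\lambda>0$ with $R_k\ge2\lambda I$ for all $k$. As soon as
$C_0\delta_N\le\lambda$, inequality \eqref{eq:key} gives, for every $v\in\mc U$,
\[
J(v)\ge V^*-C_0\delta_N+(\lambda-C_0\delta_N)\|v\|_2^2
\ge V^*-C_0\delta_N\ge J(0)-2C_0\delta_N .
\]
Since $\delta_N\to0$, this is the first inequality in (iii). The second holds
because $v=0$ is admissible.
\end{proof}

\begin{remark}
When $N=\infty$, formula \eqref{eq:voc} with $\Delta=0$ also shows that, for each
type $k$ with infinitely many agents, the average state of that type converges
in $L^2(\Omega)$ to $\bar x^k_t$. So $\bar x$ is the mean field in the sense of
\cite{FJC}.
\end{remark}

\subsection{The Order of the Nash Error}

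\begin{theorem}[Sharp Rate]\label{t:rate}
Under Assumptions \ref{a:init}--\ref{a:cons}, for all finite $N\ge1$ and all
$0\le i\le N$,
\[
J_i^N(u^{i,*},u^{-i,*})-\inf_{u^i\in\mc U}J_i^N(u^i,u^{-i,*})
\le C\Big(\frac1N+|\pi^N-\pi|^2\Big).
\]
There is a model satisfying these assumptions in which the left side, for $i=0$,
is at least $\frac1{12}\big(N^{-1}+|\pi^N-\pi|^2\big)$ for every $N$.
\end{theorem}

\begin{proof}
Fix $v$ with $\|v\|_2=1$. For $\theta\in\mb R$, let $p(\theta)$ be the expression
inside the absolute value in \eqref{eq:key}, evaluated at $\theta v$. The states
and controls are affine in $\theta$, so $p(\theta)=p_0+p_1\theta+p_2\theta^2$.
Using \eqref{eq:key} at $\theta=\pm1$ and as $\theta\to\infty$, we find
$|p_1|\le2C_0\delta_N$ and $|p_2|\le C_0\delta_N$. If $C_0\delta_N\le\lambda/2$,
then
\[
J(\theta v)-J(0)\ge\tfrac\lambda2\theta^2-2C_0\delta_N|\theta|
\ge-\tfrac2\lambda C_0^2\delta_N^2 .
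\]
Otherwise $\delta_N$ is bounded below. In that case the gain is at most
$J(0)\le C\delta_N^2$, because $J\ge0$ by Assumption \ref{a:convex} and $J(0)$ is
bounded by Theorem \ref{t:main}(ii). This proves the upper bound.

For the lower bound take scalar states starting at zero, $T=1$, $K=2$,
$\pi=(\frac12,\frac12)$ and
\[
dx^0=u^0dt,\qquad dx^j=(u^j+b_k)\,dt+dw^j,\qquad b_1=1,\quad b_2=-1 .
\]
Each agent pays $\frac12\E\int_0^1(u^j)^2dt$, and the major agent also pays
$\frac12\E(x^0_1-z_1)^2$. The consistency equations are solved by
$\Pi_0=\mb D_0^\tp\mb D_0/(2-t)$, $\Pi_1=\Pi_2=0$ and $s_0=s_1=s_2=0$. Then
$\bar z=0$, and all controls vanish under \eqref{eq:laws}. Hence
\[
z_t=\beta t+\frac1N\sum_{j=1}^Nw^j_t,\qquad \beta=\pi_1^N-\pi_2^N,\qquad
|\beta|=|\pi^N-\pi|,
\]
and the major agent pays $\frac12(\beta^2+1/N)$. The linear feedback $u^0=z$ does
not affect $z$, and it gives $x^0_1-z_1=-\int_0^1t\,dz_t$. Its cost is
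\[
\frac12\Big(\frac{\beta^2}4+\frac1{3N}\Big)
+\frac12\Big(\frac{\beta^2}3+\frac1{2N}\Big),
\]
so it gains $\frac5{24}\beta^2+\frac1{12N}$.
\end{proof}

\end{document}
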